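\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{On Oracle-Efficient Kernelized Bandits with Many Constraints}
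\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bandit problem with an unknown reward and $m$ unknown constraints, each with its own kernel, on an action set that is accessed through an optimization oracle. Optimistic algorithms pay almost nothing for the number of constraints, but their action selection is intractable. Known oracle-efficient algorithms multiply $\sqrt T$ by a power of $m$. We show that whether this loss is necessary depends on whether the constraints are soft. For soft (cumulative) constraints and kernels of bounded rank, one linear optimization per round gives regret and violation $\tO(\sqrt{T+m})$. If violations in different rounds cannot cancel, the minimax rate with $N$ oracle calls is $\widetilde\Theta(\min\{T,\sqrt{T(1+m/\log N)}\})$, for an oracle strong enough to solve the known constrained problem in one call. Thus, for $m\le T$, the rate $\tO(\sqrt T)$ takes one call per round in the first case and $\exp(\widetilde\Omega(m))$ calls in the second. The upper bound extends to general kernels through the information gain. Our algorithm uses no confidence sets and does not rely on optimism. It splits each observation into independent pieces, follows a perturbed leader of the cumulative Lagrangian, and pays for exploration with virtual queues whose prices double.
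\end{abstract}

\section{Introduction}

In bandit optimization, a learner repeatedly picks an action, sees a noisy value of an unknown reward function, and competes with the best action. Kernelized bandits (KB) model the reward as an element of a reproducing kernel Hilbert space (RKHS) \citep{srinivas,chowdhury}. When there are also unknown constraints, one can require them in every round \citep{sui,amani} or only in total. \citet{zhouji} proposed that the second kind, called \emph{soft} constraints, should allow a better trade-off between computation, regret and violation. They gave a primal-dual framework, CKB, that can be run with upper confidence bounds (UCB), randomized UCB or Thompson sampling (TS).

Each of these choices has a drawback. The two UCB rules maximize a function that contains the posterior standard deviation. Already for linear kernels on a polytope this includes norm maximization, which is NP-hard \citep{mangasarian}. TS only has to optimize a sampled model, and is in this sense \emph{oracle-efficient}. However, its guarantee in CKB has an extra factor $\sqrt{\ln|\cX|}$, where $\cX$ is the action set, and it requires the optimal policy to be a single action.

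\textbf{Motivations.} The difference becomes large when there are many constraints with different kernels. In a network, for example, each of $m$ users may have a latency requirement that depends on its own $d$ features of the configuration. Another example is a linear program whose rows have known supports and unknown coefficients. UCB is optimistic about each constraint separately and achieves $\tO(d\sqrt T)$, with only logarithmic dependence on $m$. A random sample has to be optimistic about all $m$ constraints at once. If they share one feature map, a common perturbation achieves this \citep{colts}. Otherwise, the known efficient methods must stack the features, and the dimension becomes $md$. This leads to the following question.
\begin{center}
\emph{What do many constraints cost an oracle-efficient learner, and does it help that they are soft?}
\end{center}

\textbf{Contributions.} We prove that the cost is at most additive for soft constraints, and that it is multiplicative when violations cannot cancel. Table~\ref{tab} summarizes the results.
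\begin{itemize}
\item We give an algorithm that makes at most one unconstrained linear optimization per round and has regret and violation $\tO(\sqrt{D\gamma(T+m\gamma)})$ against the best mixed policy (Theorem~\ref{thm:main}). Here $\gamma$ is an information gain and $D$ is a covering dimension, both of a \emph{single} kernel. For kernels of rank $d$ the bound is $\tO(d\sqrt T+d^{3/2}\sqrt m)$. Its first term is optimal even without constraints or limits on computation.
\item For the violation $\max_j\sum_t[g_j(x_t)]_+$ and kernels of bounded rank, we determine the trade-off between oracle calls, regret and the number of constraints, up to logarithmic factors (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Polynomially many calls force a loss of order $\sqrt{mT}$, although $\sqrt T$ is statistically possible. The action set in the lower bound is fixed and contains a known safe action.
\item Our upper bound is a Lyapunov-drift analysis of a randomized exploration rule. \citet{zhouji} left open how to use that method beyond UCB, and we explain in Section~\ref{sec:dis} how the obstacle they identified is removed.
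\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Computation & Violation counted & Regret and violation\\
\midrule
UCB \citep{xu} & non-convex bonus & positive parts & $\tO(d\sqrt T)$\\
COLTS on stacked features & linear programs & positive parts & $\tO((md)^{3/2}\sqrt T)$\\
\midrule
Theorem~\ref{thm:main} & one linear call per round & cumulative & $\tO(d\sqrt T+d^{3/2}\sqrt m)$\\
Theorems~\ref{thm:lower}, \ref{thm:upper} ($d$ fixed) & $N$ convex calls in total & positive parts & $\widetilde\Theta(\sqrt{T(1+m/\log N)})$\\
\bottomrule
\end{tabular}
\caption{Rates for $m$ constraints with different kernels of rank $d$ and a constant Slater margin. All rates are capped at $T$. COLTS \citep{colts} assumes a convex action set.}
\label{tab}
\end{table}

\subsection{Related Work}

Cumulative constraints have been studied in linear bandits \citep{agrawal,liu} and in KB \citep{zhouji}. \citet{bernasconi} obtain logarithmic dependence on $m$ when the arms can be listed. Primal-dual reductions to adversarial bandits \citep{castiglioni} can be efficient, but the Lagrangian they pass to the bandit algorithm has dimension $(m+1)d$ in our setting. Optimistic algorithms control the positive parts of the violations \citep{xu,doss}. The closest efficient method is COLTS \citep{colts}, which couples the perturbations of constraints that share their features. These last works use ``soft'' for the positive-part metric, whereas we follow \citet{zhouji}. Without constraints, \citet{gopalan} recently attained regret $O(d\sqrt T)$ with one linear optimization per round. We know of no earlier oracle-efficient bound for different feature maps whose leading term is free of both a power of $m$ and $\sqrt{\ln|\cX|}$.

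Several of our tools are borrowed. The primal step follows the perturbed leader \citep{kalai} and is analyzed by Gaussian smoothing \citep{abernethy}. Splitting a Gaussian observation into independent pieces is known as data fission or thinning \citep{leiner,neufeld}. Growing weights are used to absorb a regret term by \citet{corral} and \citet{sinha}. Our conversion of general noise to Gaussian noise is in the spirit of \citet{mawu} and \citet{lou}. Hiding one point from an optimization oracle is a classical way to prove lower bounds \citep{brieden}.

\section{Problem Formulation and Preliminaries}

There is a reward function $f$ and there are $m\ge1$ constraint functions $g_1,\dots,g_m$ on a set $\cX$. We write $g_0:=-f$ and $M:=m+1$. In round $t\le T$ the learner picks $x_t\in\cX$ and observes $c_{t,j}=g_j(x_t)+\eta_{t,j}$ for $j=0,\dots,m$. For a distribution $\pi$ on $\cX$, let $g_j(\pi)$ denote the mean of $g_j$ under $\pi$.

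\textbf{Learning Problem.} Let $f^*:=\max\{f(\pi):g_j(\pi)\le0\text{ for all }j\ge1\}$. With soft constraints, performance is measured by
\[
\cR_+(T):=Tf^*-\sum_{t=1}^Tf(x_t),\qquad \cV(T):=\max_{j\ge1}\Big[\sum_{t=1}^Tg_j(x_t)\Big]_+ .
\]
When cancellations are forbidden, the comparator is the best feasible action $x^*$, and we use
\[
\cR(T):=Tf(x^*)-\sum_{t=1}^Tf(x_t),\qquad \cV_+(T):=\max_{j\ge1}\sum_{t=1}^T[g_j(x_t)]_+ .
\]

\begin{assumption}[Slater's condition]\label{ass:slater}
For a known $\delta\in(0,1]$, some distribution $\pi_0$ has $g_j(\pi_0)\le-\delta$ for all $j\ge1$. The learner need not know $\pi_0$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bound}
For each $j$, we have $g_j(x)=\inner{\theta_j}{\psi_j(x)}$ with $\psi_j:\cX\to\mathbb R^{d_j}$, $\|\theta_j\|\le1$ and $\|\psi_j(x)\|\le1$. The map $\Psi:=(\psi_0,\dots,\psi_m)$ has compact image.
\end{assumption}

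The kernel of $g_j$ is $k_j(x,x')=\inner{\psi_j(x)}{\psi_j(x')}$. The dimensions $d_j$ are finite but arbitrary, and they do not enter our main bound. In particular, every kernel on a finite domain is covered.

\begin{assumption}[Noise]\label{ass:noise}
Given the past and $x_t$, the variables $\eta_{t,0},\dots,\eta_{t,m}$ are independent, centered and $1$-sub-Gaussian, with laws that depend only on $x_t$ and $j$.
\end{assumption}

\textbf{Oracles.} The \emph{linear oracle} takes a vector $L=(L_0,\dots,L_m)$ and returns a minimizer of $\inner{L}{\Psi(x)}$ over $\cX$, together with its features. That is, it optimizes a Lagrangian of known functions from the given RKHSs. The stronger \emph{convex oracle} does the same for $F(\Psi(x))$, where $F$ is any lower semicontinuous convex function with values in $\mathbb R\cup\{+\infty\}$. The set $\Psi(\cX)$ need not be convex. The learner accesses $\cX$ only through the oracle and plays actions that the oracle has returned. Ties are broken by an arbitrary fixed measurable rule.

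\textbf{Kernel Complexity.} The learner knows numbers $\gamma,D\ge1$ such that, for every $j$:
\begin{itemize}
\item $\frac12\ln\det(I+M\mathbf K_j)\le\gamma$ for the Gram matrix $\mathbf K_j$ of any $T$ actions, with repetitions allowed;
\item for every $\varepsilon\in(0,1]$, the set $\psi_j(\cX)$ contains an $\varepsilon$-net of size at most $(3/\varepsilon)^D$.
\end{itemize}
The first condition holds for the usual maximum information gain at horizon $MT$. For kernels of rank $d$ we can take $D=d$ and $\gamma=O(d\ln(MT))$. For a kernel on $p$ bounded coordinates of $x$, we can take $D=O(p)$, with $\gamma=O(\ln^{p+1}(MT))$ for the squared exponential kernel \citep{srinivas} and $\gamma=\tO((MT)^{p/(2\nu+p)})$ for the Mat\'ern-$\nu$ kernel \citep{vakili}. The notation $\tO$ hides factors polylogarithmic in $m$, $T$, $D$ and the inverse failure probability.

\section{An Oracle-Efficient Framework for Soft Constraints}\label{sec:soft}

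We first treat the reward as one more constraint. Given thresholds $b_0,\dots,b_m\in[-1,1]$, the goal is to keep every sum $\sum_t(g_j(x_t)-b_j)$ small, or else to report that no distribution meets the thresholds. A search over $b_0$ will then control the regret. Algorithm~\ref{alg}, called \texttt{QPL} (queues and perturbed leader), solves this problem when the noise is standard Gaussian.

\textbf{Splitting an observation.} Given $c\sim\cN(\mu,1)$, draw independent standard Gaussians $e_0,\dots,e_T$, let $\bar e$ be the average of $e_1,\dots,e_T$, and put
\begin{equation}\label{eq:split}
y=c+e_0,\qquad u_t=c-e_0+\sqrt{2T}\,(e_t-\bar e)\quad(t=1,\dots,T).
\end{equation}
These variables are jointly Gaussian with mean $\mu$. We have $\mathrm{Cov}(y,u_t)=1-1=0$ and $\mathrm{Cov}(u_t,u_{t'})=2-2=0$ for $t\ne t'$. Hence they are independent, with $\mathrm{Var}(y)=2$ and $\mathrm{Var}(u_t)=2T$.

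\textbf{Parameters.} For a failure probability $\alpha\in(0,1)$, let
\[
K=\lceil\log_2(16M/\alpha^2)\rceil,\quad \ell=K\ln(eT),\quad \Gamma=3\ell\gamma,\quad S=\kappa\sqrt{\ell\Gamma}\,\big(\sqrt T+\sqrt{M\Gamma}\big),\quad h=28S,
\]
where $\kappa$ is given by the following standard estimate, proved in Appendix~\ref{app:kappa}.

\begin{lemma}\label{lem:kappa}
There is $\kappa\ge1$ with $\kappa=O(\sqrt{D\ln(M\ell DT)})$ such that, for every $j$, every $V\succeq I/(M\ell)$ and $\xi\sim\cN(0,V^{-1})$,
\[
\E\sup_{x\in\cX}\big[\,|\inner{\xi}{\psi_j(x)}|-\kappa\|\psi_j(x)\|_{V^{-1}}\big]_+\le 1/T .
\]
\end{lemma}

\begin{algorithm}[t]
\caption{\texttt{QPL} (each line with an index $j$ is executed for $j=0,\dots,m$)}
\label{alg}
\DontPrintSemicolon
\KwIn{thresholds $b_j$; initially $Q_{1,j}=0$, $\Lambda_{1,j}=1$, $v_{0,j}=0$, $L_{0,j}=0$}
\For{$t=1,\dots,T$}{
Dual variable: $\phi_{t,j}=\Lambda_{t,j}Q_{t,j}/h$\;
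Scales: $v_{t,j}=v_{t-1,j}+\Lambda_{t,j}^2$ and $\lambda_{t,j}=T\Lambda_{t,j}^2/(M\ell\,v_{t,j})$\;
Design: $V_{t,j}=\lambda_{t,j}I+\sum_{i<t}\psi_j(x_i)\psi_j(x_i)^\top$\;
Fresh estimate: $\widehat\theta_{t,j}=V_{t,j}^{-1}\big(\sqrt{2T\lambda_{t,j}}\,p_{t,j}+\sum_{i<t}\psi_j(x_i)u_{i,t,j}\big)$, where $p_{t,j}\sim\cN(0,I)$\;
Cumulative Lagrangian: $L_{t,j}=L_{t-1,j}+\phi_{t,j}\widehat\theta_{t,j}$\;
Perturbation: $\zeta_{t,j}\sim\cN(0,\,2Tv_{t,j}V_{t,j}^{-1})$\;
Call the linear oracle once and play $x_t\in\argmin_x\inner{L_t+\zeta_t}{\Psi(x)}$\;
Split $c_{t,j}$ by \eqref{eq:split} into $y_{t,j}$ and $u_{t,1,j},\dots,u_{t,T,j}$\;
Queue: $Q'_{t,j}=[Q_{t,j}+y_{t,j}-b_j]_+$\;
Set $(Q_{t+1,j},\Lambda_{t+1,j})$ to $(0,2\Lambda_{t,j})$ if $Q'_{t,j}\ge h$, and to $(Q'_{t,j},\Lambda_{t,j})$ otherwise\;
\textbf{Abort} if $\Lambda_{t+1,j}=2^K$ for some $j$\;
}
\end{algorithm}

\textbf{Algorithm.} Each constraint has a queue $Q$ and a price $\Lambda$. When the queue reaches $h$, it is emptied and the price doubles. In round $t$, the algorithm fits a ridge regression to one unused piece of every past observation. This estimate is very noisy, but its noise is new, so the current dual variables cannot have adapted to it. The estimates are accumulated in $L_t$, where the noise averages out. The perturbation $\zeta_t$ is a rescaled, centered posterior sample. Apart from the oracle calls, the running time is polynomial in $T$ and $\sum_jd_j$.

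\subsection{Warm Up: Meeting Given Thresholds under Gaussian Noise}

\begin{theorem}\label{thm:qpl}
Suppose that Assumption~\ref{ass:bound} holds and that the $\eta_{t,j}$ are independent standard Gaussians. There is an explicit $H_0=\tO(\sqrt{D\gamma(T+m\gamma)})$ such that the following hold with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] For every $j$ and every round $t$ executed by \texttt{QPL}, $\sum_{i\le t}(g_j(x_i)-b_j)\le H_0$.
\item[(ii)] If some distribution $\pi$ has $g_j(\pi)\le b_j$ for all $j\ge0$, then \texttt{QPL} does not abort.
\end{enumerate}
\end{theorem}

\textbf{Proof Sketch of Theorem~\ref{thm:qpl}.} Part (i) holds because a queue overflows at most $K$ times. For part (ii), we shift the means of the variables $p_{t,j}$ so that every $\widehat\theta_{t,j}$ becomes conditionally unbiased. The ridge parameters are small enough that rare events remain rare when we shift back. Let $\bar\Lambda_j$ be the final price of constraint $j$. Under the shifted law, a perturbed-leader argument bounds the expectation of $\sum_{t,j}\phi_{t,j}(g_j(x_t)-b_j)$ from above by that of $6S\sum_j\bar\Lambda_j$. The drift of the queues bounds it from below by about $\frac h2\sum_j(\bar\Lambda_j-1)$. Since $h$ is a large multiple of $S$, the expected total price is at most $2M$, and no price is likely to reach $2^K$. The full proof is in Section~\ref{sec:proof1}.

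\subsection{General Noise and Regret}

The splitting \eqref{eq:split} needs Gaussian noise of known variance. The next lemma, proved in Appendix~\ref{app:gauss}, produces such noise from a few repeated plays.

\begin{lemma}\label{lem:gauss}
For $\varepsilon\in(0,1)$ there are an integer $k\ge1$ and a number $R\ge1$, both $O(\ln(8/\varepsilon))$, and an efficient randomized map with the following property. Given $k$ i.i.d.\ observations with unknown mean $\mu\in[-1,1]$ and $1$-sub-Gaussian noise, its output is within total variation distance $\varepsilon$ of $\cN(\mu/R,1)$.
\end{lemma}

Take $\varepsilon=\alpha/(MT)$. Run \texttt{QPL} on the functions $g_j/R$ with thresholds $b_j/R$, play each of its actions $k$ times, and give it the outputs of Lemma~\ref{lem:gauss}. By Assumption~\ref{ass:noise} these outputs are independent across $j$. The whole run is therefore within total variation distance $\alpha$ of a run with Gaussian noise. So with probability at least $1-2\alpha$, statements (i) and (ii) hold in the original units and rounds, with $H_0$ replaced by
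\[
H:=kRH_0+2k .
\]
The term $2k$ accounts for an incomplete block of repetitions. We call this procedure a \emph{test}.

\textbf{Searching for the optimal value.} Let $\rho=2/\delta$ and $J=\lceil\log_{4/3}(2T)\rceil$. Every test starts with no data and uses the parameter $\alpha/(3J+3)$ in place of $\alpha$. The algorithm \texttt{QPL-Search} starts with $[r_-,r_+]=[-1,1]$ and runs $J$ phases of the following form.
\begin{enumerate}
\item Let $w=r_+-r_-$ and $r=(r_-+r_+)/2$. Run a test with $b_0=-r$ and $b_1=\dots=b_m=0$ for $n=\lceil4(1+\rho)H/w\rceil$ rounds, or until it aborts.
\item If it aborts, set $r_+=r$. Otherwise, set $r_-=r-w/4$.
\end{enumerate}
It then runs a last test with $b_0=-r_-$ for all remaining rounds, repeating the last action if this test aborts. Everything stops after $T$ rounds.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:slater}--\ref{ass:noise}, \texttt{QPL-Search} makes at most one call to the linear oracle per round, and with probability at least $1-\alpha$,
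\[
\cR_+(T)=\tO\Big(\delta^{-1}\sqrt{D\gamma(T+m\gamma)}\Big),\qquad \cV(T)=\tO\Big(\sqrt{D\gamma(T+m\gamma)}\Big).
\]
\end{theorem}

\begin{proof}
By a union bound, we may assume that (i) and (ii) hold in all tests. We claim that $f^*\in[r_-,r_+]$ throughout. If a test aborts, then $r>f^*$ by (ii). If it completes its $n$ rounds, let $\widehat\pi$ be the empirical distribution of its actions and let $\varepsilon=H/n$. By (i), $f(\widehat\pi)\ge r-\varepsilon$ and $g_j(\widehat\pi)\le\varepsilon$ for $j\ge1$. The mixture $(\delta\widehat\pi+\varepsilon\pi_0)/(\delta+\varepsilon)$ is feasible, so $f(\widehat\pi)\le f^*+\rho\varepsilon$. Thus $f^*\ge r-(1+\rho)\varepsilon\ge r-w/4$, which proves the claim.

By (i), each test adds at most $H$ to $\sum_tg_j(x_t)$ for $j\ge1$. Hence $\cV(T)\le(J+1)H$. Each of the first $J$ tests has regret at most $nw/2+H\le(4+2\rho)H$. Every phase multiplies the width by at most $3/4$, so in the last test $f^*-r_-\le1/T$. That test does not abort, and its regret is at most $1+H$. Therefore $\cR_+(T)\le(J+1)(4+2\rho)H$.
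\end{proof}

\begin{remark}[Rates]
Let $\delta$ be constant. For kernels of rank $d$, both bounds are $\tO(d\sqrt T)$ whenever $m\le T/d$. For $T\ge d^2$ this matches the lower bound for unconstrained linear bandits \citep[Chapter~24]{lattimore}. As an application, a linear program over an explicit polytope, whose objective and unknown rows each involve $d$ known variables, can be learned in polynomial time at a rate that does not depend on the total number of variables. For squared exponential kernels on a bounded number of coordinates each, the bounds are $\tO(\sqrt{T+m})$. For Mat\'ern kernels and fixed $m$ they are $\tO(T^{(\nu+p)/(2\nu+p)})$, which is the optimal exponent \citep{scarlett}. In that case, however, $\gamma$ grows polynomially with $m$.
\end{remark}

\section{Further Improvements: Zero Violation and Random Action Sets}

Tightening the constraints, as in \citet{liu} and \citet{zhouji}, removes the violation.

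\begin{corollary}
Let $\varepsilon=(J+1)H/T$ and suppose that $\varepsilon\le\delta/2$. Run \texttt{QPL-Search} with $b_1=\dots=b_m=-\varepsilon$ and $\rho=4/\delta$. With probability at least $1-\alpha$, we have $\cV(T)=0$ and the regret bound of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
The tightened problem has Slater margin at least $\delta/2$, so the proof of Theorem~\ref{thm:main} applies to it. It gives $\sum_tg_j(x_t)\le(J+1)H-\varepsilon T=0$. Mixing an optimal distribution with weight $\varepsilon/\delta$ on $\pi_0$ shows that tightening lowers the optimal value by at most $2\varepsilon/\delta$. This adds at most $2(J+1)H/\delta$ to the regret.
\end{proof}

Under Gaussian noise the algorithm never needs to repeat an action. It therefore also handles i.i.d.\ contexts.

\begin{corollary}
Suppose that the noise is standard Gaussian and that in round $t$ the oracle optimizes over a set $\cX_t\subseteq\cX$. The $\cX_t$ are i.i.d.\ from an unknown distribution on finitely many sets with compact feature images. Let $\pi$ and $\pi_0$ range over randomized policies, and let $g_j(\pi)$ include the average over $\cX_t$. Then Theorem~\ref{thm:main} holds for \texttt{QPL-Search} with $k=R=1$, no noise conversion, and doubled phase lengths.
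\end{corollary}

\begin{proof}
In Section~\ref{sec:proof1}, define $P_t$ by also averaging over an independent copy of $\cX_t$. The proof of Theorem~\ref{thm:qpl} is then unchanged. In the proof of Theorem~\ref{thm:main}, only the step for a completed test needs a new argument. By strong duality there is $\phi^*\ge0$ with $\|\phi^*\|_1\le\rho$ such that the i.i.d.\ variables $\max_{x\in\cX_t}(f-\sum_{j\ge1}\phi_j^*g_j)(x)$ have mean $f^*$. They are bounded by $1+\rho$ in absolute value. By Hoeffding's inequality, their sum over a phase is at most $nf^*+(1+\rho)H$, except with probability $\alpha/(3J+3)$. By (i), this sum is at least $nr-(1+\rho)H$. Hence $f^*\ge r-2(1+\rho)H/n\ge r-w/4$.
\end{proof}

\section{The Trade-off When Violations Cannot Cancel}\label{sec:hard}

We now show that Theorem~\ref{thm:main} depends on the constraints being soft. We give the learner the convex oracle, with which it could find $x^*$ in one call if it knew the functions. The lower bound is thus about learning, and not about the offline problem.

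\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $m,T,N\ge1$ and every randomized learner that makes at most $N$ calls to the convex oracle, there is an instance on which
\[
\E\big[\cR(T)+\cV_+(T)\big]\ge c\min\Big\{T,\sqrt{T\Big(1+\frac{m}{\ln(8N)}\Big)}\Big\}.
\]
The instance has $d_j\le2$, independent standard Gaussian noise, and a known action $x_0$ with $g_j(x_0)=-1/2$ for all $j\ge1$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:bound} and~\ref{ass:noise} hold, that $d_j\le d$ for all $j$, and that a feasible action exists. For every $s\in\{1,\dots,M\}$, there is a learner that makes at most $(2dM)^s$ calls to the convex oracle per round and, with probability at least $1-\alpha$, satisfies
\[
\max\{\cR(T),\cV_+(T)\}=\tO\big(d^{3/2}\sqrt{MT/s}\big).
\]
\end{theorem}

\begin{remark}
For fixed $d\ge2$ and any $N\ge2dMT$, take the largest $s\le M$ with $T(2dM)^s\le N$. The two theorems then match up to logarithmic factors in $m$ and $T$. The instances of Theorem~\ref{thm:lower} also satisfy the assumptions of Theorem~\ref{thm:main}. For example, let $m=T$. With soft constraints, $T$ linear calls give the rate $\tO(\sqrt T)$. Without cancellations, the rate $T^{1-a}$ requires $\exp(\Omega(T^{2a}))$ convex calls, for each $a\in(0,1/2)$.
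\end{remark}

\section{Discussion on Alternative Methods}\label{sec:dis}

\noindent\textbf{Comparison with probabilistic optimism.} The sufficient condition of \citet{zhouji} asks that the sampled functions be optimistic at the optimum with probability bounded below. Its direct extension to many constraints fails for perturbations that are linear in the features. Take $\cX=\{\pm1\}^m$, let $\psi_j(x)$ be the $j$-th coordinate of $x$, and perturb the estimate of $g_j$ by $\zeta_j\psi_j$. The events $\{\zeta_j\psi_j(x)<0\text{ for all }j\ge1\}$ are disjoint for different $x$. So one of them has probability at most $2^{-m}$, however the $\zeta_j$ are coupled. Our analysis needs only that one scalar, the cumulative Lagrangian at the comparator, have the correct mean. This requirement is linear, so mixed comparators and many constraints cause no difficulty.

\noindent\textbf{Comparison with the Lyapunov-drift method.} \citet{zhouji} point out that drift arguments condition on the queue, which is correlated with the estimation error. Splitting removes this correlation from the noise, and the change of measure removes the ridge bias. A second difficulty is that the exploration cost of constraint $j$ scales with the \emph{largest} weight it ever had, while a drift argument controls its \emph{final} weight. Different constraints may peak at different times, so the sums of these two quantities can differ by a factor of $m$. Prices that never decrease avoid this loss.

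\section{Proof of Theorem~\ref{thm:qpl}}\label{sec:proof1}

By \eqref{eq:split}, we can write $y_{t,j}=g_j(x_t)+\nu_{t,j}$ and $u_{i,t,j}=g_j(x_i)+\nu_{i,t,j}$. All these noise variables are independent and centered Gaussian, with variances $2$ and $2T$ respectively. Let $\cF_t$ be generated by the randomness \emph{used} in rounds $t'\le t$. This consists of $p_{t',j}$, $\zeta_{t',j}$, $\nu_{t',j}$ and $\nu_{i,t',j}$ for $i<t'$. The algorithm uses an observation only through its pieces. Hence $x_t$ is $\cF_t$-measurable, the variables $\nu_{i,t,j}$ are independent of $\cF_{t-1}$, and $\nu_{t,j}$ is independent of $(\cF_{t-1},x_t)$.

Let $\tau\le T$ be the last executed round and let $\bar\Lambda_j=\Lambda_{\tau+1,j}$. The event $\{t\le\tau\}$ and the quantities $\Lambda_{t,j}$, $\phi_{t,j}$, $v_{t,j}$, $\lambda_{t,j}$ and $V_{t,j}$ are $\cF_{t-1}$-measurable. A \emph{level} of constraint $j$ is a maximal interval of rounds on which its price is constant. There are at most $K$ levels, and in the $i$-th round of a level we have $v_{t,j}\ge i\Lambda_{t,j}^2$. Also $v_{t,j}\le T\Lambda_{t,j}^2$. Therefore, on every sample path and for $t\le\tau$,
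\begin{equation}\label{eq:facts}
0\le\phi_{t,j}\le\Lambda_{t,j}\le\bar\Lambda_j,\qquad \lambda_{t,j}\ge\frac1{M\ell},\qquad \sum_{t\le\tau}\frac{\Lambda_{t,j}^2}{v_{t,j}}\le\ell .
\end{equation}
The prices are at most $2^K$, so all expectations below are finite.

Let $\tP$ be the law of the same algorithm when $p_{t,j}$ is instead drawn from $\cN(\mu_{t,j},I)$, where $\mu_{t,j}=\sqrt{\lambda_{t,j}/(2T)}\,\theta_j$. This law is used only in the analysis. Under $\tP$ and given $\cF_{t-1}$, the estimates are independent across $j$, and line 5 of the algorithm gives
\begin{equation}\label{eq:unbiased}
\widehat\theta_{t,j}\sim\cN\big(\theta_j,\,2TV_{t,j}^{-1}\big).
\end{equation}

\begin{lemma}\label{lem:change}
Every event $A\in\cF_\tau$ satisfies $\Prob(A)\le\sqrt{2\tP(A)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:facts},
\[
U:=\sum_j\sum_{t\le\tau}\|\mu_{t,j}\|^2\le\frac1{2M\ell}\sum_j\sum_{t\le\tau}\frac{\Lambda_{t,j}^2}{v_{t,j}}\le\frac12 .
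\]
Let $Z=\sum_j\sum_{t\le\tau}\inner{\mu_{t,j}}{p_{t,j}-\mu_{t,j}}$. The density of $\Prob$ with respect to $\tP$ is $\exp(-Z-U/2)$. Its square is $\exp(-2Z-2U)\,e^U$. The shifts are predictable, so the first factor has mean one under $\tP$. The density thus has second moment at most $e^{1/2}\le2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Define $\sigma_{t,j}=\|\psi_j(x_t)\|_{V_{t,j}^{-1}}$, $q_{t,j}=v_{t-1,j}/\sqrt{v_{t,j}}$ and $a_{t,j}=(v_{t,j}+\phi_{t,j}^2)^{1/2}-q_{t,j}$. Then
\begin{equation}\label{eq:a}
0\le a_{t,j}\le\frac{\phi_{t,j}^2}{2\sqrt{v_{t,j}}}+\frac{v_{t,j}-v_{t-1,j}}{\sqrt{v_{t,j}}}\le\frac{2\Lambda_{t,j}^2}{\sqrt{v_{t,j}}}\le2\Lambda_{t,j}.
\end{equation}
The exploration cost of constraint $j$ is $C_j:=\sqrt{2T}\sum_{t\le\tau}a_{t,j}(\kappa\sigma_{t,j}+1/T)$.

\begin{lemma}\label{lem:primal}
For every distribution $\pi$,
\[
\tE\sum_j\sum_{t\le\tau}\phi_{t,j}\big(g_j(x_t)-g_j(\pi)\big)\le\tE\sum_jC_j .
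\]
\end{lemma}

\begin{proof}
Let $\Phi(L)=\min_x\inner{L}{\Psi(x)}$, which is concave. Let $P_0=0$. For $t\ge1$, let $P_t$ be the average of $\Phi(L_t+\zeta)$ over new independent $\zeta_j\sim\cN(0,2Tv_{t,j}V_{t,j}^{-1})$.

Fix $t$, condition on $\cF_{t-1}$ with $t\le\tau$, and write $\tE_t$ for the conditional expectation. By \eqref{eq:unbiased},
\[
L_{t,j}+\zeta_{t,j}=L_{t-1,j}+\phi_{t,j}\theta_j+\sqrt{2T}\,(q_{t,j}+a_{t,j})\,\xi_j,
\]
where the $\xi_j\sim\cN(0,V_{t,j}^{-1})$ are independent. Put $\chi_j=\sqrt{2T}q_{t,j}\xi_j$. Since $x_t$ attains the minimum in $\Phi(L_t+\zeta_t)$,
\begin{equation}\label{eq:step}
\tE_tP_t=\tE_t\inner{L_{t-1}+\chi}{\Psi(x_t)}+\tE_t\sum_j\phi_{t,j}g_j(x_t)+\sqrt{2T}\sum_ja_{t,j}\tE_t\inner{\xi_j}{\psi_j(x_t)} .
\end{equation}

We claim that the first term on the right is at least $P_{t-1}$. For $t=1$ both are zero. For $t\ge2$, the prices do not decrease, so $\lambda_{t,j}\ge(v_{t-1,j}/v_{t,j})\lambda_{t-1,j}$. It follows that $V_{t,j}\succeq(v_{t-1,j}/v_{t,j})V_{t-1,j}$, and hence
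\[
\mathrm{Cov}(\chi_j)=2Tq_{t,j}^2V_{t,j}^{-1}\preceq2Tv_{t-1,j}V_{t-1,j}^{-1}.
\]
The perturbation that defines $P_{t-1}$ is therefore distributed as $\chi$ plus an independent centered Gaussian. By Jensen's inequality, $P_{t-1}\le\tE_t\Phi(L_{t-1}+\chi)\le\tE_t\inner{L_{t-1}+\chi}{\Psi(x_t)}$, as claimed.

By Lemma~\ref{lem:kappa} and \eqref{eq:facts}, $\tE_t\inner{\xi_j}{\psi_j(x_t)}\ge-\kappa\tE_t\sigma_{t,j}-1/T$. Insert both bounds in \eqref{eq:step}, multiply by the indicator of $\{t\le\tau\}$, take expectations and sum over $t$. This gives
\[
\tE\sum_j\sum_{t\le\tau}\phi_{t,j}g_j(x_t)\le\tE P_\tau+\tE\sum_jC_j .
\]
Finally, let $\Psi(\pi)$ be the mean of $\Psi$ under $\pi$. We have $\Phi(L)\le\inner{L}{\Psi(\pi)}$, and the perturbation is centered, so $P_\tau\le\inner{L_\tau}{\Psi(\pi)}$. By \eqref{eq:unbiased}, the right side has expectation $\tE\sum_j\sum_{t\le\tau}\phi_{t,j}g_j(\pi)$.
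\end{proof}

\begin{lemma}\label{lem:cost}
On every sample path, $C_j\le6S\bar\Lambda_j$.
\end{lemma}

\begin{proof}
We drop the index $j$. Replacing $\lambda_t$ by its lower bound $1/(M\ell)$ can only increase $\sigma_t$. The matrix determinant lemma then gives
\[
\sum_{t\le\tau}\ln(1+\sigma_t^2)\le\ln\det(I+M\ell\,\mathbf K)\le\ell\ln\det(I+M\mathbf K)\le2\ell\gamma .
\]
Since $\min\{1,z\}\le\ln(1+z)/\ln2$ for $z\ge0$, we get $\sum_{t\le\tau}\min\{1,\sigma_t^2\}\le\Gamma$.

By \eqref{eq:facts} and \eqref{eq:a}, $\sum_{t\le\tau}a_t^2\le4\ell\bar\Lambda^2$. So by the Cauchy--Schwarz inequality, the rounds with $\sigma_t\le1$ contribute at most $2\bar\Lambda\sqrt{\ell\Gamma}$ to $\sum_ta_t\sigma_t$. There are at most $\Gamma$ other rounds. In each of them, the choice of $\lambda_t$ gives
\[
a_t\sigma_t\le\frac{2\Lambda_t^2}{\sqrt{v_t\lambda_t}}=2\Lambda_t\sqrt{M\ell/T}.
\]
Also $\sum_ta_t/T\le2\bar\Lambda$. Since $S\ge\sqrt T$, we conclude that
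\[
C\le2\sqrt2\,\bar\Lambda\Big(\kappa\sqrt{\ell\Gamma T}+\kappa\Gamma\sqrt{M\ell}+\sqrt T\Big)\le4\sqrt2\,S\bar\Lambda\le6S\bar\Lambda. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:drift}
For every $j$,
\[
\tE\sum_{t\le\tau}\phi_{t,j}\big(g_j(x_t)-b_j\big)\ge\frac h2\big(\tE\bar\Lambda_j-1\big)-\frac{3T}h\,\tE\bar\Lambda_j .
\]
\end{lemma}

\begin{proof}
Drop the index $j$ and let $z_t=y_t-b$. Given $\cF_{t-1}$ and $x_t$, this variable has mean $g(x_t)-b$ and second moment at most $4+2=6$. From $(Q_t')^2\le(Q_t+z_t)^2$ we obtain
\[
\phi_tz_t\ge\frac{\Lambda_t}{2h}\big((Q'_t)^2-Q_t^2\big)-\frac{\Lambda_t}{2h}z_t^2 .
\]
The differences $(Q'_t)^2-Q_t^2$ telescope within a level, and each level starts with an empty queue. Their sum is at least $h^2$ for a completed level and is nonnegative for an unfinished one. The prices of the completed levels add up to $\bar\Lambda-1$. Thus the first terms sum to at least $\frac h2(\bar\Lambda-1)$. The expected sum of the second terms is at most $\frac3h\tE\sum_{t\le\tau}\Lambda_t\le\frac{3T}h\tE\bar\Lambda$.
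\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qpl}]
Suppose that $g_j(\pi)\le b_j$ for all $j$. Lemmas~\ref{lem:primal}--\ref{lem:drift} give
\[
\frac h2\sum_j\big(\tE\bar\Lambda_j-1\big)\le\Big(6S+\frac{3T}h\Big)\sum_j\tE\bar\Lambda_j\le\frac h4\sum_j\tE\bar\Lambda_j ,
\]
where we used $h=28S$ and $S\ge\sqrt T$. Hence $\sum_j\tE\bar\Lambda_j\le2M$. By Markov's inequality, the algorithm aborts with $\tP$-probability at most $2M2^{-K}\le\alpha^2/8$. By Lemma~\ref{lem:change}, it aborts with $\Prob$-probability at most $\alpha/2$. This proves (ii).

For (i), let $\Xi=2\sqrt{T\ln(4MT/\alpha)}$. With probability at least $1-\alpha/2$, we have $|\sum_{i\le t}\nu_{i,j}|\le\Xi$ for all $t$ and $j$. On this event $y_{t,j}-b_j\le2+2\Xi$, so $Q'_{t,j}\le h+2+2\Xi$. The sum of $y_{i,j}-b_j$ from the start of a level to any round $t$ of that level is at most $Q'_{t,j}$. There are at most $K$ levels, so
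\[
\sum_{i\le t}\big(g_j(x_i)-b_j\big)\le K(h+2+2\Xi)+\Xi=:H_0 . \qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}}\label{sec:proof2}

The lower bound hides the optimal action among public decoys. Its features are two sign vectors. Each is uniformly random, and only their product depends on the unknown constraints. The next lemma shows that a convex query cannot exploit a weak estimate of this product. For $0<\varrho\le\sqrt m/32$, let
\[
\mathcal D=\Big\{(a,z)\in[-1,1]^m\times[-1,1]^m:\ \|z\|_2\le\varrho,\ \textstyle\sum_j[a_j]_+\ge m/16\Big\}.
\]

\begin{lemma}\label{lem:hide}
Let $a^*_1,\dots,a_m^*,\omega_1,\dots,\omega_m$ be independent signs with $\E a_j^*=0$ and $\E\omega_j=\mu_j$, where $\|\mu\|_1\le m/4$. Put $z_j^*=-\omega_ja_j^*$. If a convex set $\mathcal C$ is disjoint from $\mathcal D$, then
\[
\Prob\big((a^*,z^*)\in\mathcal C\big)\le e^{-\varrho^2/4}+e^{-m/32}.
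\]
\end{lemma}

\begin{proof}
We generate the pairs independently, as follows. Draw a uniform sign $e_j$. With probability $|\mu_j|$, set $\omega_j=\mathrm{sign}(\mu_j)$ and let $a_j^*$ be a new uniform sign. Otherwise, let $\omega_j$ be uniform and set $a_j^*=e_j$. This gives the stated joint law. Given $e$, the pairs $(a_j^*,z_j^*)$ are independent, with means $((1-|\mu_j|)e_j,\,0)$. Call the vector of these means $o=(\bar a,0)$.

Except with probability $e^{-m/32}$, at least $3m/8$ of the $e_j$ equal $1$. Fix such an $e$. Then $\sum_j[\bar a_j]_+\ge m/8$. Every point $(a,z)$ of the cube within distance $\varrho$ of $o$ has $\|z\|_2\le\varrho$ and $\sum_j[a_j]_+\ge m/8-\varrho\sqrt m\ge m/16$, so it lies in $\mathcal D$. The intersection of $\mathcal C$ with the cube is thus a convex set at distance at least $\varrho$ from $o$. By separation, it lies in a half-space $\{p:\inner{u}{p-o}\ge\varrho\}$ with $\|u\|_2=1$. Let $u_j\in\mathbb R^2$ be the $j$-th block of $u$. The variable $\inner{u_j}{(a_j^*,z_j^*)}$ lies in an interval of length $2\sqrt2\|u_j\|_2$. By Hoeffding's inequality, the half-space has conditional probability at most $e^{-\varrho^2/4}$.
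\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $m<4096\ln(8N)$, the claim follows from the $\Omega(\sqrt T)$ lower bound for two-armed Gaussian bandits \citep[Chapter~15]{lattimore}, with all constraints equal to $-1/2$. Otherwise, set
\[
\varrho=2\sqrt{\ln(8N)}\le\frac{\sqrt m}{32},\qquad \Delta=\min\Big\{\frac12,\frac1{4\varrho}\sqrt{\frac mT}\Big\}.
\]

\textbf{The instance.} An action is a triple $(r,a,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, with $\psi_0=r$ and $\psi_j=(a_j,z_j)$. Draw $\omega$ and $a^*$ independently and uniformly from $\{\pm1\}^m$, and put $z^*_j=-\omega_ja_j^*$. Let $f=r$ and $g_j=(a_j+\omega_jz_j)/2$. The public set $\mathcal P$ consists of $x_0=(0,-\mathbf 1,0)$ and the decoys $(1,\Delta a,\Delta z)$ with $(a,z)\in\mathcal D$. The action set is $\cX=\mathcal P\cup\{x^*\}$, where $x^*=(1,\Delta a^*,\Delta z^*)$. Assumption~\ref{ass:bound} holds, and $x^*$ is feasible and has the largest reward. We let the learner play any public action for free. The oracle returns $x^*$ only if it is strictly better than every public action. Otherwise it returns a minimizer in $\mathcal P$, chosen by a rule that does not depend on $(\omega,a^*)$.

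\textbf{Public actions are costly.} No action has negative regret, and $x_0$ has regret $1$. Every decoy satisfies
\[
\frac1m\sum_{j=1}^m[g_j]_+\ge\frac{\Delta}{2m}\Big(\frac m{16}-\varrho\sqrt m\Big)\ge\frac\Delta{64}.
\]
So if the oracle never returns $x^*$, then $\cR(T)+\cV_+(T)\ge T\Delta/64$. It suffices to show that this event has probability at least $1/2$. Averaging over $(\omega,a^*)$ then yields a fixed instance with the claimed bound.

\textbf{Public actions reveal little.} Consider the reference run, in which the oracle always optimizes over $\mathcal P$. In this run, $a^*$ is independent of $\omega$ and the history. The likelihood factorizes over the constraints, so the $\omega_j$ are independent given the history. Let $\mu(t)$ be their posterior means after $t$ rounds.

Compare the law of the history under any $\omega$ with its law when $\omega$ is replaced by $0$. Each round adds at most $\Delta^2\varrho^2/8$ to the Kullback--Leibler divergence. The mutual information between $\omega$ and the history is therefore at most $T\Delta^2\varrho^2/8$. By Pinsker's inequality in each coordinate, it is at least $\frac12\E\|\mu(T)\|_2^2$. Hence $\E\|\mu(T)\|_2^2\le m/64$. The process $\|\mu(t)\|_2^2$ is a submartingale. By Doob's inequality, with probability at least $3/4$ it never exceeds $m/16$. In that case $\|\mu(t)\|_1\le m/4$ for all $t$.

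\textbf{Queries miss the optimum.} The true run agrees with the reference run until the first query $F$ for which $(a^*,z^*)$ lies in
\[
\mathcal C_F=\Big\{(a,z):F\big(\Psi(1,\Delta a,\Delta z)\big)<\min_{x\in\mathcal P}F(\Psi(x))\Big\}.
\]
This set is convex and disjoint from $\mathcal D$. Condition on the history of the reference run at the time of its $i$-th query. If the posterior mean has $\|\mu\|_1\le m/4$, then Lemma~\ref{lem:hide} bounds the probability that $(a^*,z^*)\in\mathcal C_F$ by $1/(4N)$. A union bound over the $N$ queries shows that $x^*$ is returned with probability at most $1/4+1/4$.
\end{proof}

The matching algorithm combines the polyhedral confidence sets of \citet{dani} with a bonus that is shared between constraints, as in \citet{colts}. The additional step is to guess the $s$ functions that are most uncertain at $x^*$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
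In round $t$, let $A_j=I+\sum_{i<t}\psi_j(x_i)\psi_j(x_i)^\top$, and let $\widehat g_j$ be the ridge estimate of $g_j$ with regularizer $1$. Put $\beta=1+\sqrt{2\ln(M/\alpha)+d\ln(1+T)}$. By \citet[Theorem~2]{abbasi}, with probability at least $1-\alpha$ we have $|\widehat g_j(x)-g_j(x)|\le\beta\|\psi_j(x)\|_{A_j^{-1}}$ for all $t$, $j$ and $x$. The right side is at most
\[
W_{t,j}(x):=\beta\sqrt d\,\|A_j^{-1/2}\psi_j(x)\|_\infty ,
\]
which is a maximum of at most $2d$ linear functions of $\psi_j(x)$.

A \emph{guess} consists of a set $\mathcal I$ of $s$ indices and, for each $j\in\mathcal I$, one of these linear functions $l_j$. It defines the bonus $B_j=l_j$ for $j\in\mathcal I$ and $B_j=\min_{i\in\mathcal I}l_i$ for $j\notin\mathcal I$. Each bonus is concave in $\Psi(x)$. One call to the convex oracle therefore solves
\[
\min_{x\in\cX}\ \widehat g_0(x)-B_0(x)\quad\text{subject to}\quad\widehat g_j(x)-B_j(x)\le0\quad(j\ge1).
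\]
There are at most $(2dM)^s$ guesses. The learner tries all of them and plays the feasible solution with the smallest objective.

Consider the guess in which $\mathcal I$ indexes the $s$ largest values $W_{t,j}(x^*)$ and $l_j(x^*)=W_{t,j}(x^*)$. It has $B_j(x^*)\ge W_{t,j}(x^*)$ for all $j$. Thus $x^*$ is feasible for it, with objective at most $g_0(x^*)$. It follows that the regret in round $t$ (for $j=0$) and the violation $[g_j(x_t)]_+$ (for $j\ge1$) are at most
\[
2W_{t,j}(x_t)+\Big(\frac1s\sum_{i=0}^mW_{t,i}(x_t)^2\Big)^{1/2}.
\]
By the elliptical potential lemma \citep[Lemma~11]{abbasi}, $\sum_tW_{t,j}(x_t)^2\le E:=2\beta^2d^2\ln(1+T)$ for each $j$. By the Cauchy--Schwarz inequality, the sum over rounds is at most $3\sqrt{TME/s}$.
\end{proof}

\section{Conclusion}

We showed that soft constraints give a provably better trade-off between computation, regret and violation. With bounded-rank kernels, an oracle-efficient learner pays $\tO(\sqrt{T+m})$ when violations can cancel, and about $\sqrt{mT}$ when they cannot. Three questions remain open. We do not know whether the additive $\sqrt m$ term, or the dependence on $m$ through $\gamma$ for Mat\'ern kernels, is necessary. Our upper bound for soft constraints needs noise that is independent across constraints. Finally, our lower bound is in the oracle model and uses a non-convex action set, so the case of convex action sets is not settled.

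\appendix

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

Let $B=\sqrt{M\ell}$, $Z(x)=\inner{\xi}{\psi_j(x)}$ and $\sigma(x)=\|\psi_j(x)\|_{V^{-1}}\le B$. For a large absolute constant $C_0$, set
\[
\varepsilon=(C_0BDT)^{-2},\qquad\kappa^2=2D\ln(3/\varepsilon)+2\ln(3BT).
\]
Take an $\varepsilon$-net of $\psi_j(\cX)$, and let $x'$ be the net point closest to $x$ in feature distance. Then
\[
|Z(x)|-\kappa\sigma(x)\le\big[|Z(x')|-\kappa\sigma(x')\big]_++\kappa B\varepsilon+|Z(x)-Z(x')| .
\]
A standard Gaussian $G$ has $\E[|G|-\kappa]_+\le e^{-\kappa^2/2}$. Summing over the net, the expected supremum of the first term is at most $(3/\varepsilon)^DBe^{-\kappa^2/2}=1/(3T)$. The increment $Z(x)-Z(x')$ has standard deviation at most $B\|\psi_j(x)-\psi_j(x')\|$. By Dudley's entropy bound \citep[Corollary~2.2.8]{vdv}, the expected supremum of the last term is
\[
O\Big(B\int_0^\varepsilon\sqrt{D\ln(3/u)}\,du\Big)=O\big(B\varepsilon\sqrt{D\ln(3/\varepsilon)}\big).
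\]
The middle term obeys the same bound. Both are $O(B\sqrt{D\varepsilon})=O(1/(C_0T))$, so each is at most $1/(3T)$ when $C_0$ is large enough. \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Let $A=1+2\sqrt{\ln(8/\varepsilon)}$, $R=4A^2$ and $k=\lceil\ln(8/\varepsilon)\rceil$. Let $\varphi$ be the standard Gaussian density, and define the Hermite polynomials by $e^{ay-a^2/2}=\sum_{n\ge0}\mathrm{He}_n(y)a^n/n!$. They are orthogonal in $L^2(\varphi)$, and $\|\mathrm{He}_n\|^2=n!$. Clip the observations to $[-A,A]$, call the results $\tilde c_1,\dots,\tilde c_k$, and put
\[
q(y)=1+\sum_{n=1}^k\frac{\mathrm{He}_n(y)}{n!}\prod_{i=1}^n\frac{\tilde c_i}R .
\]
We have $|\tilde c_i/R|\le1/(4A)$. The Taylor coefficients of $e^{ay-a^2/2}$ in $a$ are bounded in absolute value by those of $e^{a|y|+a^2/2}$. Hence, for $|y|\le A$,
\[
|q(y)-1|\le e^{1/4+1/32}-1<1/2 .
\]
The map outputs a sample from the density proportional to $q\varphi$ on $[-A,A]$, which can be drawn by rejection sampling.

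There are three errors to bound. First, $\int q\varphi=1$ and $\|q\|_{L^2(\varphi)}^2\le e^{1/16}$. So given the observations, the $L^1$ distance between the output density and $q\varphi$ is at most
\[
2\int_{|y|>A}|q|\varphi\le2e^{1/32}\big(2e^{-A^2/2}\big)^{1/2}\le\varepsilon/2 .
\]
Second, let $\tilde a=\E\tilde c_1/R$, so that $|\tilde a|\le1/4$. By independence, $\E q=\sum_{n\le k}\mathrm{He}_n\,\tilde a^n/n!$. The $L^1$ distance between $(\E q)\varphi$ and the density of $\cN(\tilde a,1)$ is therefore at most $(\sum_{n>k}\tilde a^{2n}/n!)^{1/2}\le4^{-k}\le\varepsilon/8$. Third, the total variation distance between $\cN(\tilde a,1)$ and $\cN(\mu/R,1)$ is at most
\[
|\E\tilde c_1-\mu|\le\int_{A-1}^\infty2e^{-u^2/2}\,du\le(\varepsilon/8)^2 .
\]
The three errors add up to less than $\varepsilon$. \qed

\end{document}
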